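# Minimax Risk in Functional Varying Coefficient Quantile Regression: The Tail of the Number of Visits Sets the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functional varying coefficient quantile regression model when each of $n$ subjects is recorded with noise at a random number $N$ of random times. We assume a twice differentiable slope, a regression error that is independent of the predictor and has a Lipschitz density, trajectories that are Lipschitz in every moment, and Gaussian measurement errors with unknown variances. The minimax uniform risk for the quantile intercept is then governed by the upper tail of $N$. It has order $1/\log n$ for bounded $N$ and order $\log\log n/(\log n)^2$ for Poisson or geometric $N$, and we find the exact constants. If $P(N\ge k)\asymp k^{-a}$ with $a>1$, it equals $n^{-2/(4+3a)+o(1)}$. The slope can be estimated at the optimal uniform rate $(\log n/n)^{2/5}$, with no Gaussian assumption and no moment condition on the regression error. Neither estimator needs an initial value.

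*Key words and phrases:* Deconvolution, Functional data analysis, Measurement error, Minimax risk, Quantile regression, Sparse design.

## 1. Introduction

Longitudinal studies usually record a few noisy values of each trajectory. Pooling subjects recovers the mean and covariance functions at polynomial rates (Yao et al., 2005; Li and Hsing, 2010; Zhang and Wang, 2016). Regression coefficients follow from these functions (Şentürk and Müller, 2010; Mostafaiy, 2017), and Yan and Yao (2026) give minimax rates for functional linear mean regression. In this literature the design matters through the typical number of visits per subject.

Zhou, Lai and Kong (preprint SS-2023-0415; henceforth ZLK) carry the approach over to quantiles. Their leading model is
$$Q_{Y|X}(t;\tau)=\alpha(t)+\beta(t)X(t).\tag{1.1}$$
Their Theorem 3.2 bounds the uniform errors of both coefficients, after $k$ iterations from an initial estimator of accuracy $a_n$, by
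$$O_p\{n^{-1/2}(b_X^{-1}+b_Y^{-1}+h_X^{-2}+h_Y^{-2}+h_1^{-1}h_2^{-1})+a_n^{k+1}\},\tag{1.2}$$
where the $b$'s and $h$'s are bandwidths. Once a smoothing bias of order $h_X^2$ is allowed for, this is at best $n^{-1/4}$. No lower bound is given.

Under measurement error, a quantile must be recovered by deconvolution. For scalar data with Gaussian noise the optimal rates are logarithmic (Fan, 1991; Hall and Lahiri, 2008); see also Dattner et al. (2016). Butucea and Tsybakov (2008) obtain exact constants for supersmooth densities. Delaigle and Meister (2008) allow unequal error distributions, and Jochmans and Weidner (2018) correct the bias when the noise variance shrinks.

These results do not settle (1.1), for three reasons. (a) Visits are not replicates, because the trajectory moves between them. (b) The predictor is also noisy, and its law is unknown. (c) Averaging $k$ nearby visits divides the noise variance by $k$, so rare subjects with many nearby visits may carry most of the information.

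We make three contributions, under the conditions of Section 2.3. First, we determine the minimax risk of the intercept for tails of $N$ ranging from bounded to polynomial. We obtain exact constants in four regimes and exact exponents in two more. Second, we construct a multiscale estimator that attains these risks. Third, we replace (1.2) for the slope by the optimal rate $(\log n/n)^{2/5}$, without an initial estimator or moments of the regression error. Inserting the covariance rates of Li and Hsing (2010) into the usual covariance ratio gives only $(\log n/n)^{1/3}$.

Section 2 gives the estimators and general bounds, Section 3 evaluates the bounds, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Functional varying coefficient QR model

Fix $\tau\in(0,1)$. Following ZLK, we take the regression error to be independent of $X$. Adding the intercept to that error gives
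$$Y(t)=W(t)+\beta(t)X(t),\qquad t\in[0,1],$$
where $W$ is independent of $X$ and $\alpha(t)$ is the $\tau$th quantile of $W(t)$. For $n$ independent subjects we observe $T_{ij}$ and
$$U_{ij}=X_i(T_{ij})+e_{X,ij},\qquad V_{ij}=Y_i(T_{ij})+e_{Y,ij},\qquad 1\le j\le N_i.$$
The counts, times, processes and measurement errors are mutually independent. Each type of measurement error is identically distributed. Visits are labelled in random order. Put
$$\sigma^2(t)=\sigma_Y^2+\beta(t)^2\sigma_X^2,$$
where $\sigma_X^2$ and $\sigma_Y^2$ are the measurement error variances.

### 2.2 Estimation strategy

**The slope.** We use a second visit as an instrument, as Griliches and Hausman (1986) do for panel data. Let $h\asymp(\log n/n)^{1/5}$ be dyadic, and let $h_0$ be a small dyadic constant. Take a dyadic cell $I$ of length $h$, and let $I^+$ be the dyadic cell of length $h_0$ containing it.

For the $n'$ subjects with $N_i\ge2$, put $Z_i=U_{i2}\mathbb 1\{T_{i2}\in I^+,|U_{i2}|\le h^{-2}\}$, with average $\bar Z$. For an affine function $\theta$ and an outer quarter $I'$ of $I$, define
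$$\Psi(\theta,I')=\frac1{n'h}\sum_i\mathbb 1\{T_{i1}\in I'\}\arctan\{V_{i1}-\theta(T_{i1})U_{i1}\}(Z_i-\bar Z).$$
On $I$, let $\hat\beta$ minimize $\max_{I'}|\Psi(\theta,I')|$ over affine $\theta$ with endpoint values in $n^{-1}\mathbb Z\cap[-M-1,M+1]$. Here $M$ bounds $|\beta|$.

**The intercept.** Define
$$D(x)=\frac{\cos x}{\pi}\int_0^\infty\frac{y^2\,dy}{(x^2+y^2)\cosh y},\qquad \lambda(u)=1-u^2\int D(x)e^{iux}dx,$$
$$H_v(x)=\frac12+\frac1\pi\int_0^1\lambda(u)e^{vu^2/2}\frac{\sin ux}{u}\,du,\qquad v\in\mathbb R.$$
The function $H_0$ is a smoothed unit step. Its multiplier $\lambda$ and the constant $\pi^2/8$ below come from the classical extremal approximation theory of Favard (1937) and Krein (1938). The factor $e^{vu^2/2}$ removes Gaussian noise, as in Stefanski (1989).

Wide windows contain many visits but blur the trajectory. We correct the blur using narrower windows. This draws on extrapolation (Cook and Stefanski, 1994) and on sparse multilevel expansions (Smolyak, 1963; Giles, 2008).

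Choose $\eta\in(0,1/6]$, an integer $J\ge0$, a frequency $\omega>1$, and positive integers $k_0,\dots,k_J$. Put
$$\varrho=\omega^{-(1+2\eta)/(J+1)},\qquad \delta_j=\varrho^{j+1}/\omega,$$
$$w_j(z)=z^j-z^{j+1}\quad(j<J),\qquad w_J(z)=z^J.$$
Let $\mathcal T_J$ denote the sum of the Taylor coefficients of orders $0,\dots,J$ at $z=0$.

**Algorithm 1.**

1. Compute $\hat\beta$ from the first half of the sample. In that half, average $\cos(U_{i1}-U_{i2})$ over subjects with $|T_{i1}-T_{i2}|\le n^{-1/5}$. Equate this average to $\exp(-\hat\sigma_X^2)$, truncating $\hat\sigma_X^2$ to $[1/M,M]$. Obtain $\hat\sigma_Y^2$ from $V$ likewise, and set $\hat\sigma^2(t)=\hat\sigma_Y^2+\hat\beta(t)^2\hat\sigma_X^2$.

2. For $t\in\omega^{-3}\mathbb Z\cap[0,1]$, call a subject in the second half *eligible* if, for every $j$, it has at least $k_j$ visits with $\delta_j/2<|T-t|\le\delta_j$. Over the first $k_j$ such visits, let $A_j$ be the average of $V-\hat\beta(T)U$, and let $k_j\hat s_j^2$ be the average of $\hat\sigma^2(T)$.

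3. With $\Omega=\omega/\hat\sigma(t)$, put
$$x(z)=\Omega\Big\{y-\sum_jw_j(z)A_j\Big\},\qquad v(z)=\Omega^2\sum_jw_j(z)^2\hat s_j^2.$$
Let $\hat F_t(y)$ be the average of $\zeta=\mathcal T_J H_{v(z)}(x(z))$ over eligible subjects, or zero if there are none.

4. Let $\hat\alpha(t)$ be the least $y\in\omega^{-3}\mathbb Z\cap[-\omega,\omega]$ with $\hat F_t(y)\ge\tau$, or $\omega$ if there is none. For other $t$, use the nearest grid point.

### 2.3 Theoretical guarantees

Fix the law of $N$, with $P(N\ge2)>0$. Fix constants $M\ge2$ and $L,c_0>0$ with $c_0^2<2L\min(\tau,1-\tau)$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The following conditions are imposed for all $s,t\in[0,1]$ and $q\ge1$.

**Condition 1.** The times are i.i.d. with a density taking values in $[1/M,M]$. Also $|\beta|,|\beta'|,|\beta''|\le M$ and $\operatorname{Var}X(t)\ge1/M$.

**Condition 2.** $\|X(t)\|_q\le Mq^4$. Both $\|X(s)-X(t)\|_q$ and $\|W(s)-W(t)\|_q$ are at most $Mq^4|s-t|$.

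**Condition 3.** $W(t)$ has an $L$-Lipschitz density $f_t$, with $f_t(\alpha(t))\ge c_0$ and $|\alpha(t)|\le M$.

**Condition 4.** The measurement errors are centred Gaussian, with $\sigma_X^2,\sigma_Y^2\in[1/M,M]$.

**Remark 2.1.** Condition 3 quantifies Condition 3 of ZLK. It forces $c_0^2\le2L\min(\tau,1-\tau)$, so our restriction on $c_0$ excludes only the boundary case. Neither $X$ nor $W$ need be Gaussian, and $W(t)$ need not have any moments. Some assumption on the measurement error law is necessary: for bounded $N$, mean zero and finite variance do not identify $\alpha$ (see S3).

Let $\mathcal P$ be the class of models satisfying Conditions 1–4, and define
$$R_n=\inf_{\tilde\alpha}\sup_{\mathcal P}E\sup_t\frac{|\tilde\alpha(t)-\alpha(t)|}{\sigma^2(t)}.$$
Let $R_n(t_0)$ be the corresponding risk at one point $t_0$, when $\beta,\sigma_X,\sigma_Y$ and the time density are fixed at arbitrary admissible values and are known. Clearly $R_n(t_0)\le R_n$.

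**Theorem 2.1.** *Assume Condition 1. Suppose that, for some $M'$ and all $s,t$,*
$$EX(t)^4\le M',\quad E\{X(s)-X(t)\}^2\le M'|s-t|,\quad Ee_X^2\le M',\quad P(|W(t)+e_Y|\le M')\ge1/M'.$$
*For $h_0$ small enough in terms of $M$ and $M'$,*
$$P\{\|\hat\beta-\beta\|_\infty>C(\log n/n)^{2/5}\}\le C/n$$
*uniformly over such models, which include $\mathcal P$ for suitable $M'$. If $EN<\infty$, no estimator has a faster uniform rate over $\mathcal P$.*

**Theorem 2.2.** *Fix $\eta$ and $J$, and let $\omega\to\infty$. Let $p_n$ be a lower bound for the probability of eligibility, over $t$ and $\mathcal P$. Suppose that a sequence $\Lambda\ge1$ satisfies*
$$\frac{\omega^2}{k_j}\le\Lambda^2\varrho^{-j}\ \ (0\le j\le J),\qquad \Lambda^2\omega^{2+2\eta}\le n^{1/3},\qquad np_n\ge e^{(1+\eta)\omega^2/k_0}\Lambda^{4J+2}\omega^{4+8\eta}.\tag{2.1}$$
*Then Algorithm 1 satisfies*
$$\sup_{\mathcal P}E\sup_t\frac{|\hat\alpha(t)-\alpha(t)|}{\sigma^2(t)}\le\{1+o(1)\}\frac{\pi^2L}{8c_0\omega^2}.$$

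Let $N(\delta)$ be the number of a subject's visits within $\delta$ of $t_0$, or one if there are none.

**Theorem 2.3.** *Fix $\eta\in(0,1/3)$, let $\omega\to\infty$, and put $\delta=\omega^{-1+\eta}$. If $nE\exp\{-(1-\eta)\omega^2/N(\delta)\}\to0$, then*
$$R_n(t_0)\ge\{1-3\eta-o(1)\}\frac{\pi^2L}{8c_0\omega^2}.$$

## 3. Specific designs for sparse longitudinal data

Write $S(k)=-\log P(N\ge k)$, $\ell=\log n$ and $\ell_2=\log\log n$. The next two theorems concern the class $\mathcal P$. Their upper bounds come from Algorithm 1, tuned to the tail of $N$.

### 3.1 Exact minimax constants

**Theorem 3.1.** *In each of the following cases, for every $t_0\in[0,1]$,*
$$R_n\sim R_n(t_0)\sim\frac{\pi^2L}{8c_0\,\Xi_n}.$$

| Case | Number of visits | $\Xi_n$ |
|---|---|---|
| (i) | $N\le m$, $P(N=m)>0$ | $m\ell$ |
| (ii) | $S(k)\sim Ak^a$, $a>1$, $A>0$ | $\frac a{a+1}\{(a+1)A\}^{-1/a}\ell^{1+1/a}$ |
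| (iii) | $S(k)\sim Ak\log k$, $A>0$ | $\ell^2/\{4(A+1)\ell_2\}$ |
| (iv) | $S(k)\asymp k^a$, $1/2<a\le1$ | $\ell^2/\{4(2-1/a)\ell_2\}$ |

**Remark 3.1.** A Poisson count falls under (iii) with $A=1$, so $R_n\sim\pi^2L\ell_2/(c_0\ell^2)$, whatever its mean. Geometric and negative binomial counts fall under (iv) with $a=1$, and give half this risk. Throughout (iii) and (iv), a heavier tail improves only the constant.

### 3.2 Heavier tails

**Theorem 3.2.** *The following statements hold for $R_n$ and for every $R_n(t_0)$.*

*(v) If $S(k)\asymp k^a$ with $0<a\le1/2$, the risk is $(\log n)^{-2(1+1/a)/3+o(1)}$.*

*(vi) If $P(N\ge k)\asymp k^{-a}$ with $a>1$, the risk is $n^{-2/(4+3a)+o(1)}$.*

**Remark 3.2.** All six cases have $EN<\infty$. In cases (i)–(v), no estimator of $\alpha$ has a polynomial rate uniformly over $\mathcal P$. This includes the law of $N$ on $\{3,4,5\}$ used in ZLK's simulations. So a polynomial reading of (1.2) for the intercept cannot hold uniformly over $\mathcal P$ in these cases. In case (vi), our rate beats $n^{-1/4}$ when $a<4/3$, and $n^{-1/4}$ is unattainable when $a>4/3$. These comparisons use the model in ZLK's main text; we have not consulted their supplementary Assumptions (A1)–(A6).

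## 4. Concluding remarks

The slope and the quantile intercept of (1.1) have different minimax behaviour. The slope has the usual one-dimensional rate, while the intercept depends on rare, heavily observed subjects.

The results are asymptotic, and we make no finite-sample claims. We retain ZLK's independence of $W$ and $X$, and we do not treat their integral operators. Cases (v) and (vi) are sharp only in the exponent. Further smoothness in time could change the answers in cases (iii)–(vi).

## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $n$. In upper bounds they are uniform over the class.

### S1. Proof of Theorem 2.1

Condition on the counts. Except with exponentially small probability, $n'\asymp n$.

*Identification.* Fix $t\in I$ and a candidate $\theta$. Put $u=\beta(t)-\theta(t)$ and
$$G(x)=E\arctan\{x+W(t)+e_Y-\theta(t)e_X\}.$$
Then $0<G'\le1$. The assumption on $W(t)+e_Y$ and Chebyshev's inequality bound $G'$ below on every compact set.

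Let $X'$ be an independent copy of $X(t)$. Then
$$\operatorname{Cov}\{G(uX(t)),X(t)\}=\tfrac12E[\{G(uX(t))-G(uX')\}\{X(t)-X'\}].$$
By the fourth moment bound, a fixed compact range of $(X(t),X')$ carries at least half of $E\{X(t)-X'\}^2$. Hence this covariance equals $u$ times a number in $[c,C]$.

For $s\in I^+$, replacing the second argument of the covariance by $X(s)$ changes it by at most $C|u|h_0^{1/2}$. Truncating $Z_i$ changes it in $L^1$ by $O(h^2)$. Integrating over $T_{i2}\in I^+$, with $h_0$ small, gives
$$E[\arctan\{V_{i1}-\theta(t)U_{i1}\}(Z_i-EZ_i)\mid T_{i1}=t]=\{\beta(t)-\theta(t)\}\kappa_\theta(t)+O(h^2),\tag{S1}$$
where $c\le\kappa_\theta(t)\le C$.

*Concentration.* With $EZ_i$ in place of $\bar Z$, the summands of $\Psi$ are $O(h^{-2})$ and have variance $O(h)$. Bernstein's inequality bounds the deviation of $\Psi$ from its mean by
$$C\{(\ell/nh)^{1/2}+\ell/(nh^3)\}=O(h^2).$$
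This holds simultaneously for all $O(n^3)$ choices of $(I,I',\theta)$, with probability $1-O(1/n)$. The same inequality gives $\bar Z-EZ_i=O(h^2)$ and $O(nh)$ first visits in each $I'$. So replacing $EZ_i$ by $\bar Z$ costs $O(h^2)$.

*Conclusion.* Some candidate $\theta_0$ lies within $Ch^2$ of $\beta$ on $I$. By (S1), its criterion is $O(h^2)$, and hence so is that of $\hat\beta$. Let $d=\sup_I|\theta_0-\hat\beta|$. On one outer quarter, the affine function $\theta_0-\hat\beta$ has constant sign and modulus at least $d/2$. Thus (S1) gives $cd\le Ch^2$.

*Lower bound.* Fix time-constant $X$ and $W$ allowed by $\mathcal P$, and reveal them. Compare $\beta=0$ with $\asymp1/h$ disjoint smooth bumps of width $h$ and height $\kappa h^2$. Each Kullback–Leibler divergence is at most $C\kappa^2nh^5EN\le C\kappa^2\log n$. For small $\kappa$, Fano's inequality (Tsybakov, 2009, Chapter 2) finishes the proof. ∎

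### S2. Proof of Theorem 2.2

**Lemma S1.** *(a) If $G\sim N(0,v')$, then $EH_v(x+G)=H_{v-v'}(x)$.*

*(b) We have $|H_v(x)|\le Ce^{|v|/2}$. For $p+p'\ge1$, also $|\partial_x^p\partial_v^{p'}H_v(x)|\le C_{p,p'}e^{|v|/2}/(1+|x|)$.*

*(c) If $W$ has distribution function $F$ and an $L$-Lipschitz density $f$, then*
$$|EH_0(\Omega(y-W))-F(y)|\le\pi^2L/(8\Omega^2).$$

*Proof.* The Fourier transform of $D$ is
$$\hat D(u)=\int_0^\infty \frac{y\,(e^{-y|u-1|}+e^{-y|u+1|})}{2\cosh y}\,dy.$$
It is smooth on $[0,1]$ and equals $u^{-2}$ for $|u|\ge1$. Thus $\lambda$ vanishes outside $[-1,1]$.

Part (a) follows from the Gaussian characteristic function. Part (b) follows by one integration by parts. Here we use that the sine integral is bounded and that $\lambda(u)e^{vu^2/2}$ has total variation $O(e^{|v|/2})$ on $[0,1]$.

For (c), $H_0(x)=\mathbb 1\{x>0\}+D'(x)$ almost everywhere. Indeed, both sides have a distributional derivative with transform $\lambda$, and both are odd after subtracting $1/2$. Integration by parts shows that the error in (c) is
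$$\Omega^{-2}\int D(x)f'(y-x/\Omega)\,dx.$$
The function $D$ has the sign of $\cos x$. The boundedly convergent Fourier series of that sign gives
$$\int|D|=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\hat D(2j+1)}{2j+1}=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3}=\frac{\pi^2}8.\qquad∎$$

**Step 1: preliminary estimates.** Given the times,
$$E\cos(U_{i1}-U_{i2})=e^{-\sigma_X^2}\{1+O(|T_{i1}-T_{i2}|^2)\},$$
and similarly for $V$. The number of subjects in each average is of order $n^{4/5}$, except with exponentially small probability. By Hoeffding's inequality and Theorem 2.1, the errors in $\hat\beta,\hat\sigma_X^2,\hat\sigma_Y^2$ are all at most $n^{-1/3}$ with probability $1-O(1/n)$.

By (2.1) and Chernoff's inequality, every grid point has at least $np_n/4\ge\omega^4/4$ eligible subjects, with probability $1-o(\omega^{-4})$. We condition on the first half of the sample and on all counts and times, and work on these events.

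**Step 2: bias.** For large $n$ the windows are disjoint, so $A_j=W_j+G_j$. Here $W_j$ averages $W(T)+(\beta-\hat\beta)(T)X(T)$. The $G_j\sim N(0,s_j^2)$ are independent of one another and of $(X,W)$, and $|\hat s_j^2-s_j^2|\le Cn^{-1/3}/k_j$.

Put $x_0=\Omega\{y-W(t)\}$ and $\Delta_j=\Omega\{W_j-W(t)\}$. We have $\Omega\asymp\omega$ and $n^{-1/3}\le\delta_J$. Also, an $L$-Lipschitz density is bounded by $\sqrt L$. Therefore
$$\|\Delta_j\|_q\le C_q\varrho^{j+1}\quad(q\ge1),\qquad \|(1+|x_0|)^{-1}\|_p\le C_p\,\omega^{-1/p}\quad(p>1).\tag{S2}$$

Apply Lemma S1(a) for real $z$, and differentiate at zero. This gives
$$E(\zeta\mid X,W)=\mathcal T_JH_{v^*(z)}(x_0-\Delta_0-\bar\Delta(z)),$$
where
$$\bar\Delta(z)=\sum_{j=1}^Jz^j(\Delta_j-\Delta_{j-1}),\qquad v^*(z)=\Omega^2\sum_jw_j(z)^2(\hat s_j^2-s_j^2).$$

First set $v^*=0$. Since $\bar\Delta(0)=0$, the conditional expectation becomes
$$\sum_{p=0}^J\frac{H_0^{(p)}(x_0-\Delta_0)}{p!}\,\mathcal T_J\{-\bar\Delta(z)\}^p.$$
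We make three replacements.

- Replace $\mathcal T_J\{-\bar\Delta(z)\}^p$ by $\{-\bar\Delta(1)\}^p$. This adds only monomials of degree at least $J+1$ in $z$.
- Replace the resulting Taylor polynomial by $H_0(x_0-\Delta_0-\bar\Delta(1))=H_0(x_0-\Delta_J)$.
- Replace this by $H_0(x_0)$.

The coefficient of $z^j$ in $\bar\Delta$ is $O(\varrho^j)$ in every $L^q$. So each error is a variable of size $O(\varrho^{J+1})$ in every $L^q$, multiplied by a derivative of $H_0$. That derivative is evaluated within $\sum_j|\Delta_j|$ of $x_0$. By Lemma S1(b), it is at most $C(1+\sum_j|\Delta_j|)/(1+|x_0|)$. Hölder's inequality and (S2) bound the total expected error by
$$C\omega^{-1+\eta}\varrho^{J+1}=C\omega^{-2-\eta}.$$

Next, $w_j(z)^2$ is divisible by $z^{2j}$, and $\varrho^{-J/2}\le\omega^{1/2+\eta}$. By (2.1), the coefficients of $v^*$ up to order $J$ are
$$O(n^{-1/3}\Lambda^2\varrho^{-J/2})=O(\omega^{-3/2-\eta}).$$
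Write $H_{v^*}-H_0=v^*\int_0^1(\partial_vH)_{uv^*}\,du$. The same Hölder argument shows that restoring $v^*$ costs $O(\omega^{-5/2})$.

With $F_t$ the distribution function of $W(t)$, Lemma S1(c) now yields
$$|E\zeta-F_t(y)|\le\frac{\pi^2L}{8\Omega^2}+C\omega^{-2-\eta}.\tag{S3}$$

**Step 3: stochastic error.** For $1\le l\le J$, the coefficients of $z^l$ in $x(z)$ and $v(z)$ are $O(\Lambda^2\varrho^{-l/2})$ in every $L^q$. Moreover, $\|x(0)-x_0\|_q\le C_q\Lambda$. For large $n$, $v(0)\le(1+\eta)\omega^2/k_0$.

By the chain rule, $\zeta$ is $H_{v(0)}(x(0))$ plus finitely many further terms. Each is a derivative covered by Lemma S1(b), multiplied by at most $J$ of these coefficients, whose orders sum to at most $J$. Put
$$\Gamma=\Lambda^{2J+1}\exp\{(1+\eta)\omega^2/(2k_0)\}.$$
Using (S2) with $p=2/(1-2\eta)$ for the first bound, we obtain
$$\|\zeta\|_2\le C\Gamma(1+\varrho^{-J/2}\omega^{-1/2+\eta})\le C\Gamma\omega^{2\eta},\qquad \|\zeta\|_q\le C_q\Gamma\omega.$$

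Rosenthal's (1970) inequality bounds the $L^q$ norm of a centred average of $n_t$ independent such terms by
$$C_q\big(n_t^{-1/2}\max\|\zeta\|_2+n_t^{-1+1/q}\max\|\zeta\|_q\big).$$
For $q\ge4$ and $n_t\ge np_n/4\ge\omega^4/4$, this is at most $C_q\Gamma\omega^{2\eta}(np_n)^{-1/2}\le C_q\omega^{-2-2\eta}$.

There are $O(\omega^7)$ grid pairs $(t,y)$. Take $q\ge11/\eta$. Markov's inequality bounds all their deviations by $C\omega^{-2-\eta}$, with probability $1-O(\omega^{-4})$.

**Step 4: inversion.** If $|s-t|\le\omega^{-3}$, then
$$\|F_s-F_t\|_\infty\le\sqrt L\,\omega^{-5/2}+P\{|W(s)-W(t)|>\omega^{-5/2}\}\le C\omega^{-5/2},$$
by the fifth moment bound. Together with (S3), this shows that the estimate used at any $t$ differs from $F_t$ on the $y$-grid by at most
$$\{1+o(1)\}\pi^2L\sigma^2(t)/(8\omega^2).$$

Condition 3 gives $|F_t(\alpha(t)\pm x)-\tau|\ge c_0x-Lx^2/2$ for $x\ge0$. Since $F_t$ is monotone, the asserted bound follows on our events. Off these events the loss is $O(\omega)$, so they contribute $o(\omega^{-2})$. ∎

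### S3. Proof of Theorem 2.3

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). Suppose that two parameter values are $2d$ apart, and that the squared Hellinger distance for one subject is $o(1/n)$. Then the maximal absolute-error risk is at least $\{1-o(1)\}d$.

**Lemma S2.** *Let $h$ be entire, with $|h(x+iv)|\le e^{B|v|}\bar h(x)$ for a bounded function $\bar h$. Let $\phi_s$ be the $N(0,s^2)$ density. For real $\nu$ with $|\nu|\ge B$,*
$$\Big|\int e^{i\nu x}h(x)\phi_s(y-x)\,dx\Big|\le e^{-s^2(|\nu|-B)^2/2}\int\bar h(x)\phi_s(y-x)\,dx.$$

*Proof.* Move the contour to imaginary part $v=\operatorname{sign}(\nu)s^2(|\nu|-B)$. The three factors contribute $e^{-|\nu||v|}$, $e^{B|v|}$ and $e^{v^2/(2s^2)}$. ∎

**Building blocks.** Following Ingham (1934), let
$$\chi(x)=\prod_{j\ge1}\Big\{\frac{\sin(x/j^2)}{x/j^2}\Big\}^2.$$
On the real line, $0\le\chi\le\chi(0)=1$. We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. Considering the factors with $j^2\le|x|/e$ gives
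$$|\chi(x+iv)|\le Ce^{4|v|-\sqrt{|x|}}.$$
By Cauchy's formula, the derivatives of $\chi$ obey the same bound.

Let $b$ be the density proportional to $\chi*e^{-|\cdot|^{1/4}}$. It is symmetric and entire, and
$$b(x)\asymp e^{-|x|^{1/4}},\qquad |b(x+iv)|\le Ce^{4|v|}b(x).$$
A variable $\xi$ with this density satisfies $\|\xi\|_q\le Cq^4$.

Because $c_0^2<2L\min(\tau,1-\tau)$, there is a trapezoidal density with the following properties. Its slopes are $\pm L_1$ with $L_1<L$, its height lies in $(c_0,(1+\eta)c_0)$, and its $\tau$th quantile lies inside the flat top. Convolve it with a sufficiently narrow rescaling of $b$, and translate the quantile to zero. The resulting density $f$ satisfies
$$|f'|\le L_1,\qquad f(x)\ge ce^{-C|x|^{1/4}},\qquad |f(x+iv)|\le Ce^{C|v|}f(x).$$
On some interval $[-x_1,x_1]$, it also satisfies $c_0<f<(1+\eta)c_0$ and $|f'|\le\eta L/2$.

Take a high Fejér mean of $\operatorname{sign}\cos x$, integrate it twice, and change its sign. This gives a cosine polynomial $\mathcal E$ without constant term, with
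$$|\mathcal E''|\le1,\qquad \mathcal E(0)\ge(1-\eta)\pi^2/8.$$
Put $\Omega=\omega/\sigma(t_0)$ and
$$g(x)=(1-\eta)L\Omega^{-2}\chi(x/\rho)\mathcal E(\Omega x).$$
Choose the constant $\rho$ so that $L\chi(x/\rho)\le(L-L_1)/2$ for $|x|\ge x_1$.

Then $|g'|\le Cf/\Omega$ and $|g''|\le(1-\eta)L\chi(x/\rho)+O(1/\Omega)$. So $f\pm g'$ are $L$-Lipschitz densities for large $n$. Their distribution functions at zero are $\tau\pm g(0)$. Half the distance between their $\tau$th quantiles is therefore at least
$$\frac{g(0)}{(1+\eta)c_0}\ge(1-3\eta)\frac{\pi^2L\sigma^2(t_0)}{8c_0\omega^2}.\tag{S4}$$

**The two models.** Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=1$ on $[-1/2,1/2]$, and $\psi=0$ outside $(-1,1)$. Put
$$\psi_1(t)=\psi((t-t_0)/\delta),\qquad \gamma(t)=-\beta(t)\sigma_X^2/\sigma^2(t).$$
Take independent variables $\Theta\sim f\pm g'$, $\xi,\xi'\sim b$ and $\xi_0\sim N(0,1)$. Set
$$W(t)=\Theta+\kappa\delta\xi\{1-\psi_1(t)\},\qquad X(t)=\xi_0-\kappa\delta\xi'\gamma(t)\psi_1(t).$$
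For a small constant $\kappa$, Conditions 1 and 2 hold. The densities of $W(t)$ are $L$-Lipschitz and converge uniformly to $f$, so Condition 3 holds for large $n$. Also $W(t_0)=\Theta$.

**Reduction to one measurement.** Condition on the design. The residuals are
$$V_j-\beta(T_j)U_j=W(T_j)+\nu_j,\qquad \nu_j\sim N(0,\sigma^2(T_j)).$$
Subtract $\gamma(T_j)$ times the residual from $U_j$. What remains is $(X-\gamma W)(T_j)$ plus Gaussian noise independent of $\nu_j$.

Reveal $\xi_0$, $B_1=\Theta+\kappa\delta\xi$ and $B_2=\Theta+\kappa\delta\xi'$. Then
$$X-\gamma W=\xi_0-\gamma(1-\psi_1)B_1-\gamma\psi_1B_2$$
is known, and the residuals reduce to $\psi_1(T_j)\Theta+\nu_j$.

By sufficiency, the data are therefore no more informative than $(B_1,B_2,\Theta+G)$. Here $G\sim N(0,s^2)$ is independent of the other variables, and
$$s^2=\min_{|t-t_0|\le\delta}\sigma^2(t)/N(\delta).$$
Let $b_\delta$ be the density of $\kappa\delta\xi$. This triple has densities $q\pm\dot q$, where
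$$q=\int f(x)b_\delta(B_1-x)b_\delta(B_2-x)\phi_s(y-x)\,dx,$$
and $\dot q$ has $g'$ in place of $f$.

The function $g'$ is a finite sum of terms $e^{ij\Omega x}h_j(x)$, with $j\ne0$ and $|h_j(x+iv)|\le Ce^{C|v|}f(x)$. Lemma S2, with $B=C/\delta=o(\Omega)$, gives
$$|\dot q|\le Ce^{-s^2(\Omega-B)^2/2}q.$$
For large $n$, the conditional squared Hellinger distance is thus at most
$$2\int\dot q^2/q\le C\exp\{-(1-\eta)\omega^2/N(\delta)\}.$$
Average over the design, and apply (S4) and Le Cam's bound. ∎

*The identification claim in Remark 2.1.* Suppose $N\le m$. Take $W\equiv\Theta\sim f\pm g'$ with a fixed large $\Omega$, and let $e_Y\sim b$. By the Paley–Wiener theorem, the characteristic function of $b$ vanishes outside $[-4,4]$. The two characteristic functions of $\Theta$ agree on $[-4m,4m]$. The data consequently have the same law in both models, although the intercepts differ.

### S4. Proofs of Theorem 3.1 and Theorem 3.2(v)

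Fix a small $\varepsilon>0$, and take $\eta$ sufficiently small in terms of $\varepsilon$, with $1/\eta$ an integer. Put $d=A+1$ in case (iii), and $d=2-1/a$ in case (iv).

**Upper bounds.** Take $\Lambda=\omega$, and $k_j=1$ for $j\ge1$. Since $\omega$ will be at most a power of $\ell$, only the last condition in (2.1) needs checking. It reads
$$\log(np_n)\ge(1+\eta)\omega^2/k_0+O(\ell_2).\tag{S5}$$
For any $K\ge k_0$, we may take
$$p_n=P(N\ge K+J)\,P\Big\{\operatorname{Bin}\Big(K,\frac{\delta_0}{2M}\Big)\ge k_0\Big\}\prod_{j=1}^J\frac{\delta_j}{2M}.$$
The product has logarithm $O(\ell_2)$. If $p\le1/2$ and $Kp\le k\le K$, then $P\{\operatorname{Bin}(K,p)\ge k\}\ge(Kp/k)^ke^{-2k}$.

In cases (i)–(iv), take $\omega^2=(1-\varepsilon)\Xi_n$.

*Case (i).* Take $J=0$ and $K=k_0=m$. Then $\log(np_n)\sim\ell=\Xi_n/k_0$.

*Case (ii).* Take $J=0$ and $K=k_0\sim[\ell/\{(a+1)A\}]^{1/a}$. Since $k_0\ell_2=o(\ell)$, we get $\log(np_n)\sim a\ell/(a+1)\sim\Xi_n/k_0$.

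*Cases (iii) and (iv).* Take $J=1+1/\eta$, so that $\delta_0=\omega^{-1-\eta}=\ell^{-1-\eta+o(1)}$. Take $k_0\sim\ell/(2d\ell_2)$. Use $K=k_0$ in (iii), and $K\sim(\ell/\sqrt{\ell_2})^{1/a}$ in (iv); the latter choice has $S(K+J)=o(\ell)$. In both cases,
$$-\log p_n\le\{d+\eta+o(1)\}k_0\ell_2.$$
Hence $\log(np_n)\ge\{1-\eta/d-o(1)\}\ell/2$, while $\Xi_n/k_0\sim\ell/2$.

Thus (S5) holds in all four cases.

*Case (v).* Take $\omega=\ell^{(1+1/a)/3-\varepsilon}$ and $k_0=\lceil4\omega^2/\ell\rceil$, with $J$ and $K$ as in (iv). Then $K\delta_0/k_0\to\infty$, so $\log(np_n)\sim\ell$. Again (S5) holds.

Apply Theorem 2.2 and let $\varepsilon\downarrow0$.

**Lower bounds.** Put $\omega_1^2=(1-\eta)\omega^2$. Choose $\omega_1^2=(1+\varepsilon)\Xi_n$ in cases (i)–(iv), and $\omega_1=\ell^{(1+1/a)/3+\varepsilon}$ in case (v). Let $I(k)=-\log P\{N(\delta)\ge k\}$.

Splitting the expectation at $k=\lceil\omega_1^2\rceil$ gives
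$$Ee^{-\omega_1^2/N(\delta)}\le C\omega_1^2\sup_{k\ge1}e^{-I(k)-\omega_1^2/k}.$$
To apply Theorem 2.3, it suffices to show
$$I(k)+\omega_1^2/k\ge(1+c)\ell\quad\text{for all }k\ge1.\tag{S6}$$
In case (i) this is immediate from $N(\delta)\le m$. Otherwise we need only consider $k\ge\omega_1^2/(2\ell)$, and this threshold tends to infinity.

*Case (ii).* We have $I(k)\ge\{1-o(1)\}Ak^a$. Also
$$\min_{x>0}\{Ax^a+(1+\varepsilon)\Xi_n/x\}=(1+\varepsilon)^{a/(a+1)}\ell,$$
which gives (S6).

*Case (iii).* We have
$$P\{N(\delta)\ge k\}\le(2M\delta)^kE\binom Nk\le(2M\delta)^k\sum_{j\ge k}2^je^{-S(j)}.$$
Since $\log k\ge\{1-o(1)\}\ell_2$, this yields $I(k)\ge\{d-\eta-o(1)\}k\ell_2$.

*Case (iv).* Choose $K\asymp\ell^{1/a}$ with $P(N>K)\le n^{-3}$. Then
$$P\{N(\delta)\ge k\}\le n^{-3}+(2eMK\delta/k)^k.\tag{S7}$$
It follows that $I(k)\ge\min[2\ell,\{d-\eta-o(1)\}k\ell_2]$.

In both (iii) and (iv),
$$(d-\eta)k\ell_2+\omega_1^2/k\ge\ell\{(1+\varepsilon)(1-\eta/d)\}^{1/2},$$
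and (S6) follows.

*Case (v).* In our range, $k\ge3\ell$ and $k/(K\delta)\to\infty$. So (S7) gives $I(k)\ge2\ell$.

Apply Theorem 2.3 and let $\varepsilon\downarrow0$. ∎

### S5. Proof of Theorem 3.2(vi)

**Upper bound.** Let $1/\eta$ be a large integer, and take $J=1+1/\eta$, so that $\varrho=\omega^{-\eta}$. Choose
$$\Lambda=1,\qquad k_j=\lceil\omega^2\varrho^j\rceil,\qquad \omega=n^{1/\{4+3a+(a+9)\eta\}}.$$
A subject with at least $8M\omega^{3+\eta}$ visits expects at least $2k_j$ visits in window $j$, and $k_j\to\infty$. It is therefore eligible with probability tending to one. Hence we may take
$$np_n\ge cn\omega^{-a(3+\eta)}=c\omega^{4+9\eta}.$$
Since $\omega\le n^{1/7}$ and $\eta\le1/6$, all conditions in (2.1) hold. Apply Theorem 2.2 and let $\eta\downarrow0$.

**Lower bound.** Fix $\varepsilon>0$ and take $\eta$ sufficiently small. Put
$$\Omega=n^{1/(4+3a)+\varepsilon},\qquad \delta=\Omega^{-1+\eta},\qquad \psi_2(t)=\psi(\Omega^2(t-t_0)).$$
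Use $f,b,\chi,\psi$ from S3, and let $\psi_1(t)=\psi((t-t_0)/\delta)$. Now define
$$g(x)=\kappa\Omega^{-2}\chi(x/\delta)\cos(\Omega x).$$
With $\Theta\sim f$, take $X\equiv\xi_0$ and
$$W_\pm(t)=\Theta+\kappa\delta\xi\{1-\psi_1(t)\}\pm\psi_2(t)g(\Theta).$$

We have $|W_\pm'|\le C\kappa(1+|\xi|)$, so Condition 2 holds for small $\kappa$. Where $\psi_2=0$, Condition 3 holds as in S3.

Where $\psi_2\ne0$, we have $\psi_1=1$. Since $g'=O(1/\Omega)$ and $|g''|\le C\kappa$, the map $x\mapsto x\pm\psi_2(t)g(x)$ is increasing. The transformed density converges uniformly to $f$, and its derivative is bounded by $L_1+C\kappa+o(1)<L$. Thus both models belong to $\mathcal P$, and
$$\alpha_\pm(t_0)=\pm\kappa\Omega^{-2}.$$
We reveal $X$, and split subjects at $K=\Omega^{3-2\eta}$.

*Subjects with $N>K$.* Reveal $\Theta$ and $\xi$. Given $N$, the expected number of visits in the support of $\psi_2$ is $O(N\Omega^{-2})$. Also $Eg(\Theta)^2\le C\Omega^{-4}\delta$. Bounding the squared Hellinger distance by the Gaussian Kullback–Leibler divergence, these subjects contribute at most
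$$C\Omega^{-6}\delta\,E(N\mathbb 1\{N>K\})\le C\Omega^{-7+\eta}K^{1-a}=C\Omega^{-4-3a+(2a-1)\eta}=o(1/n).$$

*Subjects with $N\le K$.* By Chernoff's inequality, $N(\delta)\le C\Omega^{2-\eta}$ except with probability $o(1/n)$. Condition on such a design, and reveal only $B_1=\Theta+\kappa\delta\xi$.

Let $\mathbf u_l=(\psi_l(T_j))_j$ for $l=1,2$. Then $|\mathbf u_2|^2\le|\mathbf u_1|^2\le C\Omega^{2-\eta}$. If $\mathbf u_1=0$, the two laws agree. Otherwise, after subtracting known terms, the joint densities are
$$\int f(x)b_\delta(B_1-x)\,\phi\{\mathbf y-\mathbf u_1x\mp\mathbf u_2g(x)\}\,dx,$$
where $\phi$ is the $N(0,\sigma_Y^2I)$ density.

Expand $\phi$ in the last shift, through order $r-1$. In any dimension, $\|\partial_{\mathbf u_2}^p\phi\|_{L^1}=C_p|\mathbf u_2|^p$. The remainder therefore has $L^1$ norm at most
$$C(\|g\|_\infty|\mathbf u_2|)^r\le C\Omega^{-r}.$$
This is $o(1/n)$ for a large fixed $r$. The even terms cancel between the two models.

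For an odd term of order $p$, write $\phi=\tilde\phi*\tilde\phi$, where $\tilde\phi$ has half the covariance. Put the derivatives on one factor, and project the other on $\mathbf u_1$. The $L^1$ norm of the term is then at most
$$C|\mathbf u_2|^p\iint\Big|\int f(x)b_\delta(B_1-x)g(x)^p\phi_s(y-x)\,dx\Big|\,dy\,dB_1,$$
where $s^2=\sigma_Y^2/(2|\mathbf u_1|^2)\ge c\Omega^{-2+\eta}$.

For odd $p$, the function $\cos^p(\Omega x)$ contains only frequencies of modulus at least $\Omega$. The remaining factors satisfy Lemma S2 with $B=C/\delta=o(\Omega)$ and $\bar h=C\Omega^{-2p}f(x)b_\delta(B_1-x)$. The last display is consequently at most $C\exp(-c\Omega^\eta)=o(1/n)$.

The squared Hellinger distance is at most the $L^1$ distance. Combining the two groups, it is $o(1/n)$ for one subject. Le Cam's bound gives $R_n(t_0)\ge c\Omega^{-2}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
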